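\documentclass{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{booktabs}
\usepackage{stmaryrd}

\newcommand{\safe}{\blacktriangle}
\newcommand{\safelang}{\ensuremath{\mathcal{L}_\safe}}
\newcommand{\safesys}{\ensuremath{\mathbf{S}\safe}}
\newcommand{\sem}[1]{\llbracket #1 \rrbracket}
\newcommand{\ps}[1]{\lvert #1 \rvert}
\newcommand{\sub}{\mathit{Sub}}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{A Short Completeness Proof for\\ Epistemic Logic with Safety}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The \emph{safety} modality of {\AA}gotnes, Galimullin, Satoh and Tojo says that a formula can be publicly announced without giving away the announcer. For any finite set of agents, they show that epistemic logic with this modality has a weakly complete axiomatisation. We give a short, self-contained proof of their theorem, for the same proof system and semantics. Instead of building a finite canonical model and analysing its paths, we keep all maximal consistent sets and let each agent partition them into finitely many cells. Every set of states that witnesses safety is then automatically described by a formula, and the induction rule applies to that formula. The argument consists of one lemma about individual knowledge and a truth lemma of a few lines.
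\end{abstract}

\section{Introduction}

Leaving a message unsigned does not make it anonymous. Other people must have been in a position to write it, and if they too wish to stay anonymous, then writing it must have been safe for them as well. {\AA}gotnes, Galimullin, Satoh and Tojo \cite{AGST} capture this circular requirement by a greatest fixpoint: $\phi$ is \emph{safe}, written $\safe\phi$, when some three agents know both that $\phi$ is true and that it is safe. Their main theorem \cite[Theorem 1]{AGST} is the completeness of a proof system \safesys\ for epistemic logic with $\safe$.

Their proof, the only earlier one for this system that we know of, follows the textbook treatment of common knowledge \cite[Chapter 7]{DEL}. That treatment is about paths, and since $\safe$ is not in general a normal modality, suitable paths first have to be found. Safety is therefore characterised by finite iterations, and then by functions that assign groups to states and by the paths that obey these functions. A second path characterisation is then proved, syntactically, in a finite canonical model.

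In this paper we show that neither the paths nor the finite model are needed. The difficulty in the theorem is that the semantics of $\safe$ quantifies over arbitrary \emph{sets} of states, while the induction rule only accepts \emph{formulas}. However, since knowledge is truthful, each of the relevant sets is a union of intersections of the agents' information cells. So it is enough that there are finitely many \emph{cells}, each described by a formula. This can be arranged on the ordinary set of all maximal consistent sets, where the Boolean connectives already behave correctly for every formula and inclusion already is provable implication.

The ingredients have a long history. Treating common belief through self-supporting events goes back to Monderer and Samet \cite{MS}, and was developed for monotonic epistemic logics by Lismont and Mongin \cite{LM} and Heifetz \cite{Heifetz}. Applying an induction principle to a formula that describes a set of states is the key step in \cite{KP,HM}, and also in \cite{AGST}. Closest to our version of this step is \cite[Lemma 3.7]{KSZ}, on transitive closure, where the formula is obtained from a definable equivalence relation of finite index. Our relations are defined by the usual condition for filtrating S5, also used in \cite{AGST}, and Lemma \ref{lemma:cells} follows the pattern of McKinsey's finite algebras \cite{McKinsey}. Finally, Rooduijn and Venema \cite{RV} prove completeness for continuous modal $\mu$-calculi, which contain fixpoints of the same shape as safety. They use finitary canonical models and evaluation games, and their derivations range over a richer fixpoint language. Our contribution is a direct argument for \safesys, whose only imported results are Lindenbaum's lemma and the Boolean properties of maximal consistent sets.

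Section \ref{sec:background} gives the language and its semantics. Section \ref{sec:axiomatisation} presents the proof system and proves soundness and completeness. In Section \ref{sec:discussion} we compare the proof with the original one and note how far it extends.

\section{Background}
\label{sec:background}

Fix a finite set $N$ of \emph{agents} and a non-empty countable set $P$ of \emph{propositional variables}. As in \cite{AGST}, $N^3$ denotes the set of three-element subsets of $N$.

\begin{definition}
The language \safelang\ is given by
\[\phi ::= p \mid \neg\phi \mid (\phi\wedge\phi) \mid K_i\phi \mid \safe\phi\]
with $p\in P$ and $i\in N$. We write $\sub(\gamma)$ for the set of subformulas of $\gamma$, including $\gamma$ itself. Besides the usual Boolean abbreviations, we use
\[E_G\phi = \bigwedge_{i\in G}K_i\phi
\qquad\text{and}\qquad
T\phi = \bigvee_{G\in N^3}E_G\phi .\]
\end{definition}

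Thus $T\phi$ reads ``three agents know $\phi$''. An empty disjunction is $\bot$, so no lower bound on the number of agents is needed.

\begin{definition}
A \emph{model} $M=(S,\sim,V)$ consists of a non-empty set $S$ of states, an equivalence relation $\sim_i$ on $S$ for each $i\in N$, and a valuation $V:P\to 2^S$. The classes of $\sim_i$ are called \emph{$i$-cells}. For $X\subseteq S$, let $k_i(X)$ be the union of the $i$-cells contained in $X$, and let
\[t(X)=\bigcup_{G\in N^3}\ \bigcap_{i\in G}k_i(X).\]
The \emph{extension} $\sem{\phi}$ of a formula in $M$ is defined by
\begin{gather*}
\sem{p}=V(p),\qquad
\sem{\neg\phi}=S\setminus\sem{\phi},\qquad
\sem{\phi\wedge\psi}=\sem{\phi}\cap\sem{\psi},\\
\sem{K_i\phi}=k_i(\sem{\phi}),\qquad
\sem{\safe\phi}=\bigcup\{X\subseteq S : X\subseteq t(\sem{\phi}\cap X)\}.
\end{gather*}
A formula $\phi$ is \emph{valid} if $\sem{\phi}=S$ in every model.
\end{definition}

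This is the semantics of \cite{AGST}, written with sets. Note that $\sem{T\phi}=t(\sem{\phi})$, that $t$ is monotone, and that $t(X)\subseteq X$ for every $X$.

Call $X$ an \emph{invariant} if $X\subseteq t(X)$, or equivalently if $X=t(X)$. The condition $X\subseteq t(\sem{\phi}\cap X)$ implies $X\subseteq\sem{\phi}$, and given that inclusion it just says that $X$ is an invariant. Hence
\begin{equation}
\label{eq:sem}
\sem{\safe\phi}\text{ is the union of the invariants contained in }\sem{\phi}.
\end{equation}

\section{Axiomatisation of Safety}
\label{sec:axiomatisation}

Table \ref{tab:system} gives the system \safesys\ of \cite{AGST}. We write $\vdash\phi$ when $\phi$ is derivable in it.

\begin{table}[ht]
\centering
\begin{tabular}{ll}
\toprule
Prop & instances of propositional tautologies\\
Modus ponens & from $\phi$ and $\phi\to\psi$ infer $\psi$\\
\midrule
Distribution & $K_i(\phi\to\psi)\to(K_i\phi\to K_i\psi)$\\
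Truth & $K_i\phi\to\phi$\\
Negative introspection & $\neg K_i\phi\to K_i\neg K_i\phi$\\
Necessitation & from $\phi$ infer $K_i\phi$\\
\midrule
Mix & $\safe\phi\to T(\phi\wedge\safe\phi)$\\
Induction & from $\phi\to T\phi$ infer $\phi\to\safe\phi$\\
Monotonicity & from $\phi\to\psi$ infer $\safe\phi\to\safe\psi$\\
\bottomrule
\end{tabular}
\caption{Axioms and rules of \safesys.}
\label{tab:system}
\end{table}

By Distribution and Necessitation, $K_i$ preserves provable implications and commutes with conjunction. Together with Truth, this lets us split Mix into
\begin{equation}
\label{eq:mix}
\vdash\safe\phi\to\phi
\qquad\text{and}\qquad
\vdash\safe\phi\to T\safe\phi .
\end{equation}
We also recall a familiar rule of S5. If $\kappa$ is a conjunction of formulas of the forms $K_i\phi$ and $\neg K_i\phi$, all for the same agent $i$, then
\begin{equation}
\label{eq:s5}
\vdash\kappa\to\psi \quad\text{implies}\quad \vdash\kappa\to K_i\psi .
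\end{equation}
Indeed, $\vdash\kappa\to K_i\kappa$ by positive\footnote{Each formula in the sequence $K_i\phi$, $\neg K_i\neg K_i\phi$, $K_i\neg K_i\neg K_i\phi$, $K_iK_i\phi$ provably implies the next: by the contrapositive of Truth, by Negative introspection, and by the contrapositive of Negative introspection under $K_i$, respectively.} and negative introspection, and the premise gives $\vdash K_i\kappa\to K_i\psi$.

\subsection{Soundness}

\begin{proposition}
Every formula derivable in \safesys\ is valid.
\end{proposition}

\begin{proof}
The S5 part is standard, and for the rest we use (\ref{eq:sem}). For Mix, an invariant $X\subseteq\sem{\phi}$ is contained in $\sem{\phi\wedge\safe\phi}$, so $X\subseteq t(X)\subseteq\sem{T(\phi\wedge\safe\phi)}$. For Induction, validity of $\phi\to T\phi$ makes $\sem{\phi}$ itself an invariant. For Monotonicity, if $\sem{\phi}\subseteq\sem{\psi}$ then every invariant inside the former set is inside the latter.
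\end{proof}

\subsection{Completeness}

A set of formulas is \emph{consistent} if no conjunction of finitely many of its members has a derivable negation. Let $W$ be the set of \emph{all} maximal consistent subsets of \safelang, which is non-empty by soundness, and put
\[\ps{\phi}=\{\Gamma\in W:\phi\in\Gamma\}.\]
The following facts hold for any system containing Prop and Modus ponens, the last one by Lindenbaum's lemma (see, e.g., \cite[Section 4.2]{BRV}):
\[\ps{\neg\phi}=W\setminus\ps{\phi},\qquad
\ps{\phi\wedge\psi}=\ps{\phi}\cap\ps{\psi},\qquad
\ps{\phi}=W\ \text{ iff }\vdash\phi .\]
In particular, $\ps{\phi}\subseteq\ps{\psi}$ iff $\vdash\phi\to\psi$. We call the sets of the form $\ps{\phi}$ \emph{definable}. They are closed under finite unions and intersections.

\begin{definition}
The \emph{coarse canonical model} for a formula $\gamma$ is $M^\gamma=(W,\sim,V)$, where
\begin{itemize}
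\item $\Gamma\sim_i\Delta$ iff for all $\phi\in\sub(\gamma)$: $K_i\phi\in\Gamma\Leftrightarrow K_i\phi\in\Delta$, and
\item $V(p)=\ps{p}$.
\end{itemize}
\end{definition}

Each $\sim_i$ is clearly an equivalence relation. Observe that it is $\phi$, and not $K_i\phi$, that is required to be a subformula of $\gamma$. Our first lemma uses none of the principles for $\safe$.

\begin{lemma}[Cells]
\label{lemma:cells}
In $M^\gamma$, for every $i\in N$:
\begin{enumerate}
\item[(a)] $k_i(X)$ and $t(X)$ are definable, for every set $X\subseteq W$;
\item[(b)] $k_i(\ps{\psi})\subseteq\ps{K_i\psi}$ and $t(\ps{\psi})\subseteq\ps{T\psi}$, for every formula $\psi$;
\item[(c)] both inclusions in (b) are equalities if $\psi\in\sub(\gamma)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The claims about $t$ follow from those about the $k_i$ by taking finite intersections and unions. Each $i$-cell is $\ps{\kappa}$ for a conjunction $\kappa$ that picks one of $K_i\phi$ and $\neg K_i\phi$ for every $\phi\in\sub(\gamma)$.

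(a) There are finitely many such cells, and $k_i(X)$ is a union of some of them.

(b) If a cell $\ps{\kappa}$ is contained in $\ps{\psi}$, then by (\ref{eq:s5}) it is contained in $\ps{K_i\psi}$.

(c) Let $K_i\psi\in\Gamma$. As $\psi\in\sub(\gamma)$, every $\Delta\sim_i\Gamma$ contains $K_i\psi$, and hence $\psi$ by Truth. So $\Gamma\in k_i(\ps{\psi})$.
\end{proof}

\begin{lemma}[Truth]
\label{lemma:truth}
In $M^\gamma$, $\sem{\phi}=\ps{\phi}$ for every $\phi\in\sub(\gamma)$.
\end{lemma}

\begin{proof}
We use induction on $\phi$. Variables and Boolean connectives are immediate, and the case $K_i\psi$ is Lemma \ref{lemma:cells}(c). Let $\phi=\safe\psi$. By (\ref{eq:sem}) and the induction hypothesis, it suffices to show that $\ps{\safe\psi}$ is the largest invariant contained in $\ps{\psi}$.

It is such an invariant: by (\ref{eq:mix}), and Lemma \ref{lemma:cells}(c) applied to $\safe\psi\in\sub(\gamma)$,
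\[\ps{\safe\psi}\subseteq\ps{\psi}
\qquad\text{and}\qquad
\ps{\safe\psi}\subseteq\ps{T\safe\psi}=t(\ps{\safe\psi}).\]

Now let $X\subseteq\ps{\psi}$ be any invariant. Since $X=t(X)$, Lemma \ref{lemma:cells}(a) gives a formula $\chi$ with $X=\ps{\chi}$, and Lemma \ref{lemma:cells}(b) gives $\ps{\chi}=t(\ps{\chi})\subseteq\ps{T\chi}$. Thus $\vdash\chi\to T\chi$ and $\vdash\chi\to\psi$. Induction turns the first into $\vdash\chi\to\safe\chi$, and Monotonicity turns the second into $\vdash\safe\chi\to\safe\psi$. Hence $X\subseteq\ps{\safe\psi}$.
\end{proof}

\begin{theorem}[Completeness]
\label{thm:completeness}
For any finite set of agents, every valid formula of \safelang\ is derivable in \safesys.
\end{theorem}

\begin{proof}
If $\gamma$ is valid, then in $M^\gamma$ we have $\ps{\gamma}=\sem{\gamma}=W$, and so $\vdash\gamma$.
\end{proof}

\subsection{Finite models}

The original proof also yields finite countermodels. They play no part in Theorem \ref{thm:completeness}, but they are easily recovered afterwards.

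\begin{corollary}
\label{cor:finite}
If there are $m$ agents and $\gamma$ is an underivable formula with $n$ subformulas, then $\gamma$ is false at some state of a model with at most $2^{(m+1)n}$ states.
\end{corollary}

\begin{proof}
Call two states of $M^\gamma$ \emph{alike} if they contain the same members of $\sub(\gamma)$ and share an $i$-cell for every $i$. There are at most $2^{(m+1)n}$ classes of alike states. Choose one representative from each, let $r$ send each state to its representative, and let $M'$ be the restriction of $M^\gamma$ to the representatives.

Since $r$ is onto $M'$ and $\Gamma\sim_i r(\Gamma)$ for all $i$, the preimage map $r^{-1}$ is injective and commutes with complements, unions and each $k_i$, hence also with $t$. Every invariant of $M^\gamma$ is a union of intersections of cells, and so is a preimage. The invariants of $M^\gamma$ are therefore exactly the preimages of those of $M'$. By induction on $\phi\in\sub(\gamma)$, using (\ref{eq:sem}), the extension of $\phi$ in $M^\gamma$ is the preimage of its extension in $M'$. By Lemma \ref{lemma:truth}, $\gamma$ is false somewhere in $M^\gamma$, and thus somewhere in $M'$.
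\end{proof}

\section{Discussion}
\label{sec:discussion}

We have proved completeness of \safesys\ straight from the fixpoint definition of safety. The final appeal to Induction and Monotonicity is the same as in \cite{AGST}. What has changed is the work leading up to it.
\begin{itemize}
\item There is no second semantics. The iterative characterisation, the group assignment functions and the two path characterisations \cite[Lemmas 1, 8 and 9]{AGST} are not used in any form.
\item There is no closure set, no notion of maximal consistency relative to a closure, and no characteristic formula of a state. The formula $\chi$ is supplied by the equation $X=t(X)$. It need not be a subformula of $\gamma$, which causes no trouble because our states decide every formula.
\item No properties of a finite canonical model are imported, as they are in \cite{AGST} from \cite[Chapter 7]{DEL}. The one-line Lemma \ref{lemma:cells}(b) replaces both the usual construction of a witnessing state for $\neg K_i\psi$ and the consistency argument that establishes the premise of Induction.
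\end{itemize}
As Corollary \ref{cor:finite} shows, a finite model of the usual kind sits inside $M^\gamma$. The saving comes from not having to reason in it.

It may seem odd that all maximal consistent sets can serve as states for a logic that is not compact in general \cite{AGST}. Some of these sets may indeed be unsatisfiable. But Lemma \ref{lemma:truth} only asks a state to be right about the subformulas of $\gamma$, and this is why the completeness obtained is weak, as in the original theorem.

Finally, the number three was never used. All we needed about $N^3$ is that it is a family of non-empty subsets of the finite set $N$. The proofs of soundness, completeness and the finite model bound therefore apply unchanged when $N^3$ is replaced by any other such family, in both the semantics and Table \ref{tab:system}. The groups of size $k\geq 1$ give the variant of safety corresponding to $k$-anonymity, and a single non-empty group gives common knowledge in that group. The model $M^\gamma$ does not refer to the family at all, except through the notion of consistency.

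\begin{thebibliography}{99}

\bibitem{AGST}
{\AA}gotnes, T., Galimullin, R., Satoh, K., Tojo, S.: Anonymous public announcements. arXiv:2504.12546 (2025)

\bibitem{BRV}
Blackburn, P., de Rijke, M., Venema, Y.: Modal Logic. Cambridge University Press (2001)

\bibitem{DEL}
van Ditmarsch, H., van der Hoek, W., Kooi, B.: Dynamic Epistemic Logic. Springer (2007)

\bibitem{HM}
Halpern, J.Y., Moses, Y.: A guide to completeness and complexity for modal logics of knowledge and belief. Artificial Intelligence \textbf{54}, 319--379 (1992)

\bibitem{Heifetz}
Heifetz, A.: Common belief in monotonic epistemic logic. Mathematical Social Sciences \textbf{32}, 109--123 (1996)

\bibitem{KSZ}
Kikot, S., Shapirovsky, I., Zolin, E.: Completeness of logics with the transitive closure modality and related logics. arXiv:2011.02205 (2020)

\bibitem{KP}
Kozen, D., Parikh, R.: An elementary proof of the completeness of PDL. Theoretical Computer Science \textbf{14}, 113--118 (1981)

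\bibitem{LM}
Lismont, L., Mongin, P.: Belief closure: a semantics of common knowledge for modal propositional logic. Mathematical Social Sciences \textbf{30}, 127--153 (1995)

\bibitem{McKinsey}
McKinsey, J.C.C.: A solution of the decision problem for the Lewis systems S2 and S4, with an application to topology. Journal of Symbolic Logic \textbf{6}, 117--134 (1941)

\bibitem{MS}
Monderer, D., Samet, D.: Approximating common knowledge with common beliefs. Games and Economic Behavior \textbf{1}, 170--190 (1989)

\bibitem{RV}
Rooduijn, J., Venema, Y.: Filtration and canonical completeness for continuous modal $\mu$-calculi. arXiv:2109.08321 (2021)

\end{thebibliography}

\end{document}
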